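# Learning the Pareto-Dominant Equilibrium of the Discrete Power Control Game from a Low-Power Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Xing and Chandramouli proposed a reward-inaction algorithm, DSLPC-I, for the throughput-per-energy power control game with finitely many power levels. They argued, through a differential equation, that it reaches equilibrium when the pure equilibrium is unique. We analyze the random iteration itself, with fixed payoff normalization, and replace uniqueness by a choice of initial probabilities. The users, levels and gains are arbitrary, and the channels are static or have Rayleigh fading that is independent across slots. A start that favors low power, together with a price that vanishes with the step size $b$, leads to the Pareto-dominant pure equilibrium with probability at least $1-\exp(-b^{-1+o(1)})$ as $b\to0$. Neither choice requires knowledge of the game, and the price is needed for at most finitely many processing gains. We give an explicit sufficient step size and show that its exponent in the payoff margin is optimal in the worst case. Finally, in an open set of six-user networks with several receivers and suitable normalization, DSLPC-I misses all equilibria from an open set of starts, with probability tending to one.

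***Index Terms*—**Equilibrium selection, game theory, learning automata, power control.

## I. INTRODUCTION

A mobile terminal must balance throughput against battery life, and its choice of power affects every terminal that shares its channel. With a continuum of powers, the resulting game has a unique Nash equilibrium [2]. Quantization destroys this property. In a closely related discrete game, Bacci *et al.* [3] report about twenty equilibria on average with eight users. They show that the smallest equilibrium is the most efficient, and that best replies started from minimum power reach it. Their terminals need SIR estimates and the formula for the utility.

Xing and Chandramouli [1] proposed the algorithm DSLPC-I, in which a terminal uses only its realized payoffs. Their main result [1, Theorem 2] asserts convergence from any initial condition when there is only one pure equilibrium. Following [4], their argument concerns the mean ordinary differential equation (ODE), which is the replicator equation [5]. It gives no admissible step size or error probability. It also uses the claim that all users but one have a dominant strategy, which fails in the games of Section V-A.

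Much is known about the ODE. It eliminates iteratively dominated strategies [6], and a single-crossing game with one pure equilibrium is dominance solvable [7], [8]. Closest to our convergence theorem is the work of Hirota [9, Section 6]. He proves that the ODE converges to a strict equilibrium when certain "dangerous" actions are initially rare and the remaining game is dominance solvable. The ODE counterpart of our Theorem 1 can be deduced from these results.

The random iteration has a difficulty that the ODE lacks: a level that is temporarily poor can be lost forever. Even a single automaton with constant step fails with positive probability [10], [11]. We control this effect over the infinite horizon for any number of users. For the utility of [1] with fixed normalization, the results are as follows.

- Theorem 1 bounds the error probability and the convergence time explicitly. It covers every interior start when the pure equilibrium is unique, and sufficiently low-power starts when the least equilibrium is strict.
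- Theorem 2 removes every assumption on the equilibria. One rule for the start and for a vanishing price selects the Pareto-dominant pure equilibrium of every such game, with probability tending to one as $b\to0$.
- Theorem 3 shows that the step-size exponent in Theorem 1 is optimal, already in a single cell. Wu, Xu and Yao [12] showed that accumulated history makes iterated elimination exponentially slow for dual averaging. We use this mechanism, which for DSLPC-I causes permanent failure.
- Theorem 4 shows that, with several receivers and several equilibria, convergence to equilibrium can fail on an open set of starts, even as $b\to0$.

Section II gives preliminaries, and Section III formulates the game. Section IV proves convergence, Section V proves the two negative results, and Section VI concludes.

## II. MATHEMATICAL PRELIMINARIES OF ORDERED AUTOMATA GAMES

Player $i\in\{1,\dots,N\}$ has ordered actions $1,\dots,m_i$, called *levels*. Put $Q=\sum_i(m_i-1)$ and assume $Q\ge1$. Profiles are ordered componentwise.

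At time $k$ the players draw levels $a_i(k)$ independently from probability vectors $x_i(k)$. Player $i$ then receives a reward $R_i(k)\in[0,1]$ whose mean, given the past and $a(k)$, is $r_i(a(k))$. We extend $r_i$ multilinearly to mixed strategies. The history before the draw at time $k$ is $\mathcal F_k$.

*Definition 1* [8]: The game is *single crossing* if, for all $i$, $j>l$ and $a'\ge a$,
$$r_i(j,a_{-i})\ge r_i(l,a_{-i})\ \Longrightarrow\ r_i(j,a'_{-i})\ge r_i(l,a'_{-i}),$$
and the same holds with both inequalities strict.

Let $\beta_i^-(a)$ and $\beta_i^+(a)$ be the least and greatest best replies to $a_{-i}$. Definition 1 immediately gives the following property.

**(SC)** The level $\beta_i^-(a)$ strictly beats every lower level against all profiles $\ge a$. The level $\beta_i^+(a)$ strictly beats every higher level against all profiles $\le a$.

Hence $\beta^-$ and $\beta^+$ are nondecreasing. The iterates of $\beta^-$ from the bottom profile increase and stay below every pure equilibrium. They therefore stop at the *least pure equilibrium*, which we denote by $a^*$. Likewise, the iterates of $\beta^+$ from the top stop at the greatest pure equilibrium [7], [8]. An equilibrium is *strict* if each player's best reply to it is unique.

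## III. PROBLEM FORMULATION

### A. Utility Function and Power Control Game

The levels of user $i$ index a finite increasing list of positive powers. Up to a constant factor, the utility of [1] with noncoherent FSK is
$$u_i=\frac{f(\gamma_i)}{p_i},\qquad f(\gamma)=(1-e^{-\gamma/2})^M,\qquad \gamma_i=\frac{Gh_{ii}p_i}{\sigma_i^2+\sum_{n\ne i}h_{in}p_n}.\tag{1}$$
Here $M\ge2$ is the frame length and $G>0$ is the processing gain. Also $h_{ii}>0$, $\sigma_i>0$ and $h_{in}\ge0$. The single cell of [1] is the case $h_{in}=h_n$, $\sigma_i=\sigma$. We call the denominator of $\gamma_i$ the *interference*.

The channels are either *static* or *Rayleigh*. In the second case, the gains at each receiver are multiplied by independent unit exponential variables, drawn afresh in every slot. The reward is $R_i=u_i/\Lambda_i$, where the *normalizing constant* $\Lambda_i$ is any fixed upper bound on $u_i$. The analysis in [1] also takes the normalization as fixed. We call this game an NPG.

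The elasticity
$$\frac{\gamma f'(\gamma)}{f(\gamma)}=\frac{M\gamma/2}{e^{\gamma/2}-1}\tag{2}$$
decreases strictly from $M$ to $0$. So $g(\gamma)=f(\gamma)/\gamma$ increases strictly from $0$ to a maximum at some $\gamma^*$, and then decreases strictly. At fixed interference, the static utility is proportional to $g(\gamma_i)$.

*Lemma 1:* In an NPG, for $j>l$, the ratio $r_i(j,a_{-i})/r_i(l,a_{-i})$ is nondecreasing in $a_{-i}$ and strictly decreasing in $G$. In particular, the game is single crossing.

*Proof:* Let $p'>p$ be the two powers. By (2), $\log[f(p's)/f(ps)]$ has strictly negative derivative in $s$. Taking $s=Gh_{ii}/I$, where $I$ is the interference, proves the static case.

Under fading, $\Pr(\gamma_i>t)=\Phi(t/p)$ at power $p$, where
$$\Phi(s)=e^{-s\sigma_i^2/(Gh_{ii})}\prod_{n\ne i}\Big(1+\frac{s\,h_{in}p_n}{Gh_{ii}}\Big)^{-1}.$$
Thus $\mathbb Eu_i=\int_0^\infty f'(ps)\Phi(s)\,ds$. The ratio in question is the mean of the strictly decreasing function
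$$\frac{f'(p's)}{f'(ps)}=\Big(\frac{f(p's)}{f(ps)}\Big)^{(M-1)/M}e^{-(p'-p)s/2}$$
under the density proportional to $f'(ps)\Phi(s)$. Raising some $p_n$ multiplies $\Phi$ by a nonincreasing function of $s$, and lowering $G$ multiplies it by a strictly decreasing one. By Chebyshev's covariance inequality, the mean increases weakly in the first case and strictly in the second. ∎

As in [3] and [7], the least equilibrium is Pareto dominant among pure equilibria. Indeed, any pure equilibrium $a$ satisfies $a\ge a^*$, and interference is harmful, so $r_i(a)\le r_i(a_i,a^*_{-i})\le r_i(a^*)$.

*Lemma 2:* With the other parameters fixed, $a^*$ is strict for all but at most $Q$ values of $G$.

*Proof:* For $G'<G$, Lemma 1 gives $\beta^-_{G'}\ge\beta^+_G\ge\beta^-_G$. Iteration yields $a^*(G')\ge a^*(G)$. Equality forces $\beta_G^+(a^*)=\beta_G^-(a^*)$, which means that $a^*(G)$ is strict. So the sum of the components of $a^*$ increases whenever $G$ is lowered from an exceptional value. This can happen at most $Q$ times. ∎

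### B. Depth and Margin of the Learning Game

For a single-crossing game we consider two cases.

- *Case U:* $a^*$ is the only pure equilibrium. Let $\overline a^{\,0}$ be the top profile.
- *Case S:* $a^*$ is strict, and other equilibria may exist. Let $\overline a^{\,0}=a^*$.

Let $\underline a^0$ be the bottom profile, and set $\underline a^{s+1}=\beta^-(\underline a^s)$ and $\overline a^{\,s+1}=\beta^+(\overline a^{\,s})$. In both cases the boxes $B^s=\prod_iB_i^s=[\underline a^s,\overline a^{\,s}]$ shrink strictly until they equal $\{a^*\}$. Let $\pi_i^s(j)$ be the level of $B_i^s$ nearest to $j$.

*Definition 2:* The *depth* $D$ is the least $s\ge1$ with $B^s=\{a^*\}$. The *margin* is
$$\Delta=\min\big\{r_i(\pi_i^{s+1}(j),a_{-i})-r_i(j,a_{-i}):\ s\ge0,\ 1\le i\le N,\ j\notin B_i^{s+1},\ a\in B^s\big\}.$$

We have $D\le Q$, and (SC) gives $0<\Delta\le1$.

## IV. DISCRETE LEARNING POWER CONTROL WITHOUT UNIQUENESS

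### A. The Learning Algorithm

DSLPC-I [1] has a constant step size $b\in(0,1)$ and works as follows.

1. User $i$ chooses a positive probability vector $x_i(0)$.
2. At time $k$ it draws $a_i(k)$ from $x_i(k)$ and observes $R_i(k)$.
3. With $\mathbf 1_j$ denoting the $j$th unit vector, it sets
$$x_i(k+1)=x_i(k)+bR_i(k)\big(\mathbf 1_{a_i(k)}-x_i(k)\big).\tag{3}$$

We say that the algorithm *converges to* the pure profile $a$ if $x_i(k)\to\mathbf 1_{a_i}$ for all $i$. For a set $C$ of levels, write $x_{iC}=\sum_{l\in C}x_{il}$.

*Remark 1:* Suppose all rewards are at least $r_{\min}>0$, as they are for static channels. We use three elementary facts of a classical kind [5], [10].

(a) Until a level of $C$ is used, $x_{iC}$ is multiplied by at most $1-br_{\min}$ at each step. So, given $\mathcal F_k$, the probability that $C$ is ever used again is at most $x_{iC}(k)/(br_{\min})$.

(b) If $x_{ia_i}(k)\ge\mu$ for all $i$, then $a$ is played forever with conditional probability at least
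$$\mu^N\prod_{n\ge1}(1-e^{-nbr_{\min}})^N\ \ge\ \mu^N\exp\Big(-\frac{N\pi^2}{6br_{\min}}\Big).$$

(c) Apply (b) at each time to a most likely profile. Lévy's zero-one law then shows that the algorithm converges almost surely to some pure profile.

### B. Theoretical Analysis

We adapt the exponential test functions used for a single automaton [10] to ratios of probabilities.

*Lemma 3:* Fix a user $i$, a level $j$ and a set $C\not\ni j$, and put $Z_k=x_{ij}(k)/x_{iC}(k)$. Let $\Delta,w\in(0,1]$ and $b\le\Delta w/12$. Let $\tau\ge k_0$ be a stopping time such that, for $k_0\le k<\tau$,
$$x_{iC}(k)\ge w,\qquad r_i(l,x_{-i}(k))-r_i(j,x_{-i}(k))\ge\tfrac34\Delta\quad(l\in C).$$
Put $q=1-b\Delta/4$ and $\theta=\Delta w^2/(16b)$. Then, conditionally on $\mathcal F_{k_0}$, for $z>0$ and $k\ge k_0$:

(a) $\Pr(Z_n\ge Z_{k_0}+z\text{ for some }n\in[k_0,\tau])\le e^{-\theta z}$;

(b) $\Pr(\tau\ge k,\ Z_k\ge q^{k-k_0}Z_{k_0}+z)\le e^{-\theta z}$;

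(c) $\mathbb E[Z_k;\ \tau\ge k]\le q^{k-k_0}Z_{k_0}$.

*Proof:* Write $Z=Z_k$, $\chi=x_{iC}(k)$ and $\alpha=bR_i/(1-bR_i)$. By (3), the increment $\xi=Z_{k+1}-Z_k$ equals

- $\alpha/\chi$ if $j$ is played, which has probability $\chi Z$;
- $-Z\alpha/(\chi+\alpha)$ if a level of $C$ is played, which has probability $\chi$;
- $0$ otherwise.

For $b\le1/2$ we have $\alpha\le bR_i+2b^2\le2b$ and $\chi\alpha/(\chi+\alpha)\ge bR_i-b^2/\chi$. Hence, assuming only $b\le1/2$,
$$\mathbb E[\xi\mid\mathcal F_k]\le bZ\Big(r_i(j,x_{-i})-\min_{l\in C}r_i(l,x_{-i})+\frac{3b}{\chi}\Big).\tag{4}$$
On $\{\tau>k\}$ this is at most $-b\Delta Z/2$, which gives (c).

Since $1+Z\le1/\chi$, on the same event we have $|\xi|\le2b/w^2$ and
$$\mathbb E[\xi^2\mid\mathcal F_k]\le4b^2Z(1+Z)/\chi\le4b^2Z/w^2.$$
Use $e^y\le1+y+y^2$ for $|y|\le1$. For $0\le t\le\theta$, we obtain $\mathbb E[e^{t\xi}\mid\mathcal F_k]\le1-tb\Delta Z/4$, and so
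$$\mathbb E[e^{tZ_{k+1}}\mid\mathcal F_k]\le e^{tqZ_k}\quad\text{on }\{\tau>k\}.$$
Thus $e^{\theta Z_{k\wedge\tau}}$ is a supermartingale, and the maximal inequality gives (a). Iterating with $t=\theta,q\theta,q^2\theta,\dots$ gives $\mathbb E[e^{\theta Z_k};\tau\ge k]\le\exp(\theta q^{k-k_0}Z_{k_0})$. Markov's inequality gives (b). ∎

*Theorem 1:* Consider a single-crossing game, for example an NPG. Assume either Case U with any positive start, or Case S with a positive start satisfying
$$x_{ij}(0)\le\frac{\Delta}{12Q}\,x_{ia_i^*}(0)\qquad\text{for all }i\text{ and all }j>a_i^*.\tag{5}$$
Let $\mu=\min_{i,j}x_{ij}(0)$, and put
$$H=\Big(\frac{10}{\Delta}\Big)^{D-1}\log\frac{24Q}{\mu\Delta},\qquad \varepsilon=4Q^2\exp\Big(-\frac{e^{-4H}}{b}\Big).$$
Then DSLPC-I converges to $a^*$ with probability at least $1-\varepsilon$. Moreover, for $\delta\in(0,1)$, with probability at least $1-\varepsilon-\delta$,
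$$a(k)=a^*\quad\text{for all }k\ge\frac{5H+4\log(1/(b\delta))}{b\Delta}.\tag{6}$$

*Proof:* Put $\kappa=\Delta/(24Q)$ and $w=e^{-H}\le\kappa$. We may assume $b\le w^4$, since otherwise $\varepsilon>1$. Then $b\le\Delta w/12$, and the constant $\theta$ of Lemma 3 satisfies $\theta\kappa\ge w^4/b$.

We divide time into stages. Define
$$H_s=(10/\Delta)^s\log\frac1{\mu\kappa},\qquad k_0=0,\qquad k_{s+1}=k_s+\Big\lceil\frac{4H_s}{b\Delta}\Big\rceil,$$
so that $H=H_{D-1}$. Since $H_s+8H_s/\Delta+2b\le H_{s+1}$, induction gives $H_0+2bk_s\le H_s$. A step of (3) multiplies each probability by at least $1-b\ge e^{-2b}$. Therefore, on every sample path,
$$x_{ij}(k)\ge e^{-H_s}/\kappa\qquad(k\le k_s).\tag{7}$$

Let $E_s$ be the event that
$$x_{ij}(k_s)\le2\kappa\,x_{i\pi_i^s(j)}(k_s)\qquad\text{for all }i\text{ and all }j\notin B_i^s.$$
The event $E_0$ holds vacuously in Case U, and by (5) in Case S.

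Fix $s<D$ and condition on a history in $E_s$. We follow at most $2Q$ ratios $x_{ij}/x_{iC}$, of two kinds.

- A *guard* has $j\notin B_i^s$ and $C=\{\pi_i^s(j),\pi_i^{s+1}(j)\}$. At time $k_s$ it is at most $2\kappa$.
- A *target* has $j\notin B_i^{s+1}$ and $C=\{\pi_i^{s+1}(j)\}$. At time $k_s$ it is at most $\kappa e^{H_s}$, by (7).

For both kinds, every level of $C$ beats $j$ by at least $\Delta$ on $B^s$. For $\pi_i^{s+1}(j)$ this is Definition 2. For $\pi_i^s(j)$ with $s\ge1$, it follows from $B^s\subseteq B^{s-1}$. For $s=0$, guards exist only in Case S, where $\pi_i^0(j)=\pi_i^1(j)=a_i^*$.

Let $\tau$ be the first time at which one of these ratios exceeds its value at $k_s$ by at least $\kappa$, or $k_{s+1}$ if that is earlier. Before $\tau$, every level outside $B^s$ has probability at most $3\kappa$. Play therefore falls outside $B^s$ with probability at most $3Q\kappa=\Delta/8$. Each of the above payoff advantages is then at least $\Delta-2(\Delta/8)=3\Delta/4$ in expectation.

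The denominators are at least $w$ before $\tau$. If $s\le D-2$, this follows from (7) with index $D-1$. If $s=D-1$, every set $C$ contains $a_i^*$, and the bounds on the targets give
$$1/x_{ia_i^*}\le1+Q\kappa(e^H+1)\le e^H,$$
because $Q\kappa\le1/24$ and $e^H\ge24$.

Now apply Lemma 3(a) to all the ratios and Lemma 3(b) to the targets, with $z=\kappa$. Except with probability $3Qe^{-\theta\kappa}$, we have $\tau=k_{s+1}$, and every target at that time is at most
$$q^{k_{s+1}-k_s}\kappa e^{H_s}+\kappa\le2\kappa.$$
This is the event $E_{s+1}$. Consequently $\Pr(E_D^c)\le3DQe^{-\theta\kappa}$.

On $E_D$, the $Q$ ratios $x_{ij}/x_{ia_i^*}$, $j\ne a_i^*$, are at most $2\kappa$ at time $k_D$. Let $\tau\le\infty$ be the first later time at which one has risen by at least $\kappa$. The same estimates verify the hypotheses of Lemma 3. By (a), $\tau<\infty$ has conditional probability at most $Qe^{-\theta\kappa}$. So the event $E=E_D\cap\{\tau=\infty\}$ fails with probability at most $(3DQ+Q)e^{-\theta\kappa}\le\varepsilon$.

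By (c), for every $n\ge0$,
$$\mathbb E\Big[\sum_{k_D+n\le k<\tau}\ \sum_i\sum_{j\ne a_i^*}x_{ij}(k);\ E_D\Big]\le\frac{2Q\kappa q^n}{1-q}=\frac{q^n}{3b}.$$
Taking $n=0$ shows convergence to $a^*$ almost surely on $E$. The same expression bounds the probability that $E$ holds and $a(k)\ne a^*$ for some $k\ge k_D+n$. Since $k_D\le H_D/(2b)=5H/(b\Delta)$, this proves (6). ∎

Condition (5) involves the unknown equilibrium, and $a^*$ need not be strict. Because Theorem 1 is explicit in $\Delta$ and $\mu$, both can be allowed to vanish with $b$. This removes the two difficulties.

*Theorem 2:* Put $\lambda=1/\log\log(1/b)$. Let each user start with $x_{ij}(0)$ proportional to $\lambda^{2j}$, and use the priced reward $e^{-\lambda a_i(k)}R_i(k)$ in (3). Then, for every fixed NPG, as $b\to0$,
$$\Pr(\text{DSLPC-I converges to }a^*)\ge1-\exp(-b^{-1+o(1)}),$$
where $a^*$ is the Pareto-dominant pure equilibrium of the unpriced game. With probability tending to one, only $a^*$ is played after $O(b^{-1}\log(1/b)\log\log(1/b))$ steps.

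If $a^*$ is strict, the same conclusions hold without the price. This covers all but at most $Q$ values of $G$.

*Proof:* The price multiplies each ratio in Lemma 1 by a constant, so the priced game is single crossing. Mean rewards are positive, and there are finitely many profiles. Hence, for small $\lambda$, the price preserves all strict preferences and breaks all ties toward the lower level. Furthermore, any two levels of a user then differ in mean reward by at least $c\lambda$ against every pure profile, where $c>0$ depends only on the game.

The unique priced best reply is therefore the unpriced $\beta^-$. So $a^*$ is the least equilibrium of the priced game, it is strict, and the margin satisfies $\Delta\ge c\lambda$. Since $\lambda^2=o(\Delta)$, condition (5) holds for small $b$. Also $\log(1/\mu)=O(\log(1/\lambda))$, whence
$$H=O\big(\lambda^{-(Q-1)}\log(1/\lambda)\big)=o(\log(1/b)).$$
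Apply Theorem 1 with $\delta=b$. If $a^*$ is strict, the argument applies to the unpriced game, whose margin is constant. Lemma 2 gives the last sentence. ∎

*Remark 2:* For static channels, Remark 1(b) shows that the error probability is at least $\exp(-O(1/b))$. Thus the exponent $-1$ in Theorem 2 is optimal. In particular, convergence to $a^*$ with probability one is impossible for these channels, even under uniqueness.

## V. LIMITS OF DSLPC-I

### A. One Pure Equilibrium: The Step-Size Exponent

For fixed $Q$, start and error probability, Theorem 1 requires $\log(1/b)$ of order $\Delta^{-(D-1)}\log(1/\Delta)$. Apart from the logarithm, this cannot be improved.

*Theorem 3:* Fix $N,M\ge2$ and $\delta\in(0,1)$. There are $c_0,b_0>0$ and a family of static single-cell NPGs, with suitable normalizing constants, having the following properties. Each game has two levels per user, a unique pure equilibrium and depth $D=N$, and the margins $\Delta$ tend to zero along the family. If each high level has initial probability at most $1/2$ and
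$$\exp\big(-c_0\Delta^{-(D-1)}\big)\le b\le b_0,$$
then DSLPC-I converges to the equilibrium with probability at most $\delta$.

*Proof:* Put $A=2eN/\delta$ and $\zeta=1/(4eNA(1+e^2A))$. We first construct a game in which user $i$ prefers high power exactly when users $1,\dots,i-1$ are all high.

Take unit gains and $G=4N\gamma^*$, and write $u(p,I)=f(Gp/I)/p$. User $i$ will have powers $p_i$ and $p_i+d_i$, with $d_1=1/2$ and $d_{i+1}\le d_i/4$.

Given $d_1,\dots,d_i$, let $S_i=1+\sum_{n<i}d_n\le2$. The difference $u(p+d_i,S_i-p)-u(p,S_i-p)$ is positive for $p$ near $0$. It is negative at $p=S_i\gamma^*/(G+\gamma^*)$, where the lower power has SIR $\gamma^*$. Let $p_i$ be a zero in between, so that $p_i<1/(2N)$. Define
$$I_i=S_i-p_i,\qquad\varphi_i(I)=u(p_i+d_i,I)-u(p_i,I).$$
By the proof of Lemma 1, $\varphi_i(I)$ has the sign of $I-I_i$, and $\varphi_i'(I_i)>0$. Put $c_1=1$ and, for $i\ge2$,
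$$c_i=\min\{-\varphi_i(I):\ 1/2\le I\le I_i-d_{i-1}/2\}>0.$$
If $i<N$, choose $d_{i+1}\le d_i/4$ so small that $\varphi_i\le\zeta c_i$ on $[I_i,I_i+2d_{i+1}]$.

The family is indexed by small $\eta\in(0,d_N/4]$, with noise $\sigma^2=1-\sum_ip_i+\eta\ge1/2$. The interference of user $i$ is then
$$I_i+\eta-\sum_{n<i,\ n\text{ low}}d_n+\sum_{n>i,\ n\text{ high}}d_n.$$
Take $\Lambda_i=c_i/c$, with $c\in(0,1)$ small enough that all rewards are at most $1$. Both $c$ and $r_{\min}$ can be taken independent of $\eta$. Let $F_i$ be the reward of the high level minus that of the low level. There are three possibilities.

- If an earlier user is low, the interference is at most $I_i-d_{i-1}/2$, so $F_i\le-c$.
- If all earlier users and some later user are high, then $0<F_i\le\zeta c$, and $F_i$ stays bounded away from $0$ as $\eta\to0$.
- If all earlier users are high and all later users are low, then $F_i=\Theta(\eta)$ is positive. Fix $C$ such that $F_i\le\eta':=C\eta$ for all $i$.

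Thus the all-high profile is the only equilibrium, and exactly the first $s$ users are high in $\underline a^s$. So $D=N$ and $\Delta=\Theta(\eta)$. Writing $x_i$ for the probability of the high level, with $x_0=1$, we have
$$F_i(x)\le\eta'+\zeta c\sum_{n>i}x_n-c(1-x_{i-1}).\tag{8}$$

We now turn to the dynamics. Put $v=c/(2(1+e^2A))$, and restrict to $\eta'\le v$. Define
$$T_0=0,\qquad T_i=v^{i-1}/(\eta')^i\quad(i\ge1),\qquad k^*=\Big\lceil\frac{2\log(1/b)}{vb}\Big\rceil.$$
The $T_i$ are nondecreasing. For small $c_0$ and $b_0$, the assumed range of $b$ ensures that $bk^*\le T_{N-1}$ and $3b^2(1+e^2A)k^*\le1$.

Let $Z_i=x_i/(1-x_i)$, and let $\tau_i$ be the first time that $Z_i>e^2A$. By (4), the process
$$Z_i(k)\exp\Big(-b\sum_{l<k}F_i(x(l))-3b^2(1+e^2A)k\Big),$$
stopped at $\tau_i$, is a nonnegative supermartingale with initial value at most $1$. By the maximal inequality, with probability at least $1-eN/A=1-\delta/2$,
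$$Z_i(k)\le A\exp\Big(b\sum_{l<k}F_i(x(l))\Big)\quad\text{for all }i\text{ and }k\le k^*\wedge\tau_i.\tag{9}$$
On this event we prove, by induction on $k\le k^*$ and with $t=bk$, that
$$Z_i(k)\le e^2A\ \text{ if }t\le T_i,\qquad Z_i(k)\le Ae^{1-vt}\ \text{ if }t\le T_{i-1}.\tag{10}$$

Assume (10) at all earlier times, and let $t\le T_i$. Then $k\le\tau_i$. For $n>i$ we have $t\le T_{n-1}$. So the middle term of (8) contributes at most $\zeta c\cdot NeA\cdot(2/v)=1$ to the exponent in (9). For $i\ge2$, the last term of (8) is at most $-2v$ at all earlier steps $l$ with $bl\le T_{i-1}$. Hence
$$\log(Z_i(k)/A)\le1+\eta't-2v\min(t,T_{i-1}).$$
This gives both parts of (10), since $\eta'\le v$, $\eta'T_1=1$, and $\eta'T_i=vT_{i-1}$ for $i\ge2$.

In particular, $x_N(k^*)\le eAb^2$. By Remark 1(a), user $N$ ever uses high power again with conditional probability at most $eAb/r_{\min}$. This is at most $\delta/2$ if $b_0$ is small. ∎

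### B. Several Pure Equilibria: The Role of the Start

It is asserted in [1, Theorem 1], for a single cell, that DSLPC-I does not settle on a non-equilibrium profile. With several receivers this fails robustly, even in the limit $b\to0$. Our example uses a cycle with geometrically growing phases, a phenomenon familiar from the replicator equation [13]. While five users cycle, a sixth loses both of its equilibrium levels.

*Theorem 4:* Fix $M\ge2$. For suitable levels, noise, processing gain and normalizing constants, there is a nonempty open set of $6\times6$ gain matrices and a nonempty open set of positive starts with the following properties. Each of these static NPGs has exactly two pure equilibria, both strict. From each of these starts, the probability that DSLPC-I converges to any Nash equilibrium tends to $0$ as $b\to0$.

*Proof:* Let $\epsilon>0$ be a sufficiently small absolute constant. Take $G=2$ and $h_{ii}=\sigma_i^2=1$.

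*1) The game.* Users $1,\dots,5$ form a ring, with indices modulo $5$, and have powers $1$ and $P$. Set $h_{i,i-1}=P^{-1/4}$ and $h_{i,i-2}=(4P/5)^{1/M}$. The other cross gains at their receivers are zero. As $P\to\infty$, (1) gives the following limits, where $F_i=4P\,(u_i(\text{high})-u_i(\text{low}))$.

| User $i-2$ | User $i-1$ | $Pu_i(\text{low})$ | $Pu_i(\text{high})$ | $F_i$ |
|---|---|---|---|---|
| low | low | $5/4$ | $1$ | $-1$ |
| low | high | $0$ | $1$ | $4$ |
| high | either | $0$ | $0$ | $0$ |

For large $P$, the interference in the last row exceeds that in the second. So $F_i>0$ in the last row, by the proof of Lemma 1.

User 6 has cross gain $1$ from each ring user. Its interference is $J_n=6+n(P-1)$ when $n$ ring users are high. Give it the powers $\gamma^*J_0/2$, $\gamma^*J_2/2$ and $\gamma^*J_5/2$. These are its unique best replies for $n=0,2,5$, respectively. For $n=1$ its three SIRs tend to $0$, $2\gamma^*$ and $5\gamma^*$, so the middle level is strictly best for large $P$.

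Fix $P$ so large that these preferences hold and every $F_i$ differs from its limit by less than $\epsilon/2$. Choose $\Lambda_6$ strictly above the largest value of $u_6$. These strict conditions persist on an open set of nearby positive gain matrices. On that set we may assume that, for $n\in\{1,2\}$, the middle level of user 6 has a reward advantage of at least some $\Delta_0\in(0,1]$. Normalize the ring rewards as $R_i=4P\nu u_i\le6\nu$, where $\nu=\Delta_0/400$.

A high ring user makes its successor prefer high power. So in a pure equilibrium the ring is all low or all high, and user 6 takes its lowest or highest level accordingly. Both profiles are strict equilibria.

*2) Control of the noise.* For a ring user let $x_i$ be the probability of high power, and let $y_i=\log(x_i/(1-x_i))$. Put $k^*=\lceil8\log(1/b)/(b\Delta_0)\rceil$. For a fixed positive start and small $b$, all ring probabilities up to time $k^*$ are at least $\mu e^{-12\nu bk^*}\ge b^{1/4}$.

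With $\alpha$ as in Lemma 3, an increment of $y_i$ is $\log(1+\alpha/x_i)$ or $-\log(1+\alpha/(1-x_i))$. It has size $O(b^{3/4})$, conditional mean $\nu bF_i(x)+O(b^{7/4})$ and conditional second moment $O(b^{7/4})$. Since $k^*b^{7/4}\to0$, Doob's inequality shows that, with probability tending to one,
$$\Big|y_i(k')-y_i(k)-\nu b\sum_{k\le l<k'}F_i(x(l))\Big|\le1\qquad(i\le5,\ k\le k'\le k^*).\tag{11}$$

*3) The cycle.* Assume (11), measure time by $\nu bk$, and call $F_i(x)$ the velocity of $y_i$. Choose $K\ge1$ with $e^{-K}\le\min(\epsilon/100,\Delta_0/32)$. Call user $i$ *settled high* if $y_i\ge K$, and *settled low* if $y_i\le-K$. When users $i-1$ and $i-2$ are settled, the velocity of $y_i$ is within $\epsilon$ of its tabulated value. It is always at most $5$ in absolute value.

Suppose $y=(X,y_2,-U,-V,-W)$, where
$$X\ge K/\epsilon,\quad K+2\le y_2\le K+3,\quad \tfrac{X}{64}\le U\le X,\quad \tfrac X8\le V\le X,\quad K+2\le W\le X.\tag{12}$$
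The implied constants below are absolute, and $K\le\epsilon X$.

Initially the velocities are within $\epsilon$ of $(-1,4,0,0,-1)$. By (11), all users stay settled until $y_1$ falls to $K+2$, which takes time $X+O(\epsilon X)$. The velocity of $y_1$ is governed by users 4 and 5, so $y_1$ then passes $-K-2$ within further time $O(K)$. Meanwhile the other coordinates, whose sizes are now of order $X$, move by $O(K)$. At this point $y_1\le-K-2$ and
$$y=(0,\ 4X,\ -U,\ -V,\ -W-X)+O(\epsilon X).$$

The velocities are now within $\epsilon$ of $(-1,-1,4,0,-1)$. All users stay settled until $y_3$ rises to $-K-2$, which takes time $U/4+O(\epsilon X)$. The velocity of $y_3$ is governed by users 1 and 2, so $y_3$ enters $[K+2,K+3]$ within further time $O(K)$. The other four users remain settled meanwhile.

Shift the ring labels down by one. The state has the form $(X',y_2',-U',-V',-W')$, with $y_2'\in[K+2,K+3]$ and
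$$(X',U',V',W')=\big(4X-\tfrac U4,\ V,\ W+X+\tfrac U4,\ \tfrac U4\big)+O(\epsilon X).$$
Up to errors $O(\epsilon)$, this gives
$$\tfrac{X'}X\in[\tfrac{15}4,4],\quad \tfrac{U'}{X'}\in[\tfrac1{32},\tfrac4{15}],\quad \tfrac{V'}{X'}\in[\tfrac14,\tfrac35],\quad \tfrac{W'}{X'}\in[\tfrac1{1024},\tfrac1{15}].$$
For small $\epsilon$, (12) therefore holds again. By induction, a start satisfying (12) has the following property at every step up to $k^*$:

**(P)** At least one ring user is settled high, and at least three are settled low.

*4) The sixth user.* Start the ring in the interior of (12), and start user 6 with each outer level less likely than the middle one. These starts form a nonempty open set.

Under (P), the number of high ring users lies outside $\{1,2\}$ with probability at most $4e^{-K}\le\Delta_0/8$. So the middle level has expected advantage at least $3\Delta_0/4$. Let $\tau$ be the first time that (P) fails or that one of the two outer-to-middle ratios reaches $2$. Lemma 3 applies with $\Delta_0$ and $w=1/5$.

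By (11) and Lemma 3(a), $\Pr(\tau>k^*)\to1$. By Lemma 3(c), each of the two ratios satisfies $\mathbb E[Z_{k^*};\tau\ge k^*]\le b^2$. Remark 1(a) now shows that user 6 uses an outer level at some time $k\ge k^*$ with probability at most $o(1)+2b/r_{\min}$.

By Remark 1(c), the limit is almost surely a pure profile. With probability tending to one it contains the middle level of user 6, so it is not an equilibrium. ∎

## VI. CONCLUSION

For the game (1), uniqueness of the equilibrium can be replaced by a low-power start that each terminal can set on its own. As the step size tends to zero, DSLPC-I then finds the Pareto-dominant pure equilibrium with probability tending to one, with a vanishing price needed only in the presence of ties. The worst-case step size has $\log(1/b)$ of order $\Delta^{-(D-1)}$, up to a logarithmic factor. With several receivers, some restriction on the start is unavoidable. We have not determined whether almost every start leads to some equilibrium in a single cell with several equilibria.
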